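# Relaxing Monotone-Value Neural Networks: Every Compact Bidder-Wise MILP Has a Nearly Linear Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Several machine learning-based combinatorial auctions model each bidder by a *monotone-value neural network (MVNN)*. They compute allocations with a mixed-integer linear program (MILP) that encodes each network separately. Since MVNNs have perfectly tight neuron bounds, one may hope for a compact encoding with a strong linear relaxation. We show that, in the worst case, there is none. With $m$ items, every bidder-wise encoding of polynomial size has integrality gap at least $m/\operatorname{polylog} m$, already for networks of $\operatorname{polylog} m$ AND and OR neurons. In comparison, one trivial inequality per bidder guarantees a gap of at most $m$, and a greedy algorithm approximates the same auctions within $\operatorname{polylog} m$. At width $m^\eta$, a depth that depends only on $\eta$ and the degree of the size bound suffices for a gap of $\Omega(m^{1-2\eta})$. For AND/OR networks, we also give an encoding that matches our lower bound up to polynomial factors in the network size and a constant in the exponent. The lower bounds are unconditional and asymptotic. They do not cover cuts derived from several bidders' networks.

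## 1 Introduction

A combinatorial auction assigns bundles of indivisible items to bidders, who may view the items as complements or substitutes. No bidder can list her values for all bundles. Machine learning-based mechanisms therefore fit a model to a few reports from each bidder, and then solve a *winner determination problem (WDP)* over the fitted models. This happens in every round, so the models must be easy to optimize.

Weissteiner et al. [2022] designed MVNNs for this purpose. They proved that MVNNs represent all monotone normalized value functions, and they wrote the MVNN-based WDP as a MILP. This MILP has one block of big-M constraints per bidder, and the blocks interact only through the supply of items. They also observed that interval arithmetic gives the exact range of every neuron, and suggested that solvers benefit from the sign constraints on the parameters.

MILP solvers prune their search with linear programming (LP) bounds. In this paper, we ask how far the LP bound can be improved by encoding the networks better. We allow each block to be replaced by *any* valid linear system, with arbitrary auxiliary variables and unlimited preprocessing. In the worst case, no such encoding of polynomial size is much better than the trivial one.

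### 1.1 Relaxations of Networks and Circuits

MVNNs have been developed further for auctions [Weissteiner et al., 2023; Soumalias et al., 2024]. For general networks, Anderson et al. [2020] gave ideal formulations of single neurons. Salman et al. [2019] studied the limits of single-neuron relaxations, and Mao et al. [2026] proved that convex hulls over a bounded number of consecutive layers remain inexact. These barriers concern particular ways of relaxing a network. Ours depends only on the represented function and the number of inequalities.

Our model belongs to the theory of extended formulations [Yannakakis, 1991]. Braverman and Moitra [2013] proved nearly linear gaps for the clique problem, which is also NP-hard to approximate. Our auctions are easy to approximate. Hertrich and Loho [2024] used extended formulations to show that certain monotone networks must be large, whereas we need a *small* network that is hard to formulate.

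The matrix we study records the intersection sizes of minterms and maxterms, shifted down by $\varepsilon$. A small monotone formula gives it small nonnegative rank for $\varepsilon=1$ [Hrubeš, 2012; Göös et al., 2018]. A small monotone circuit does so once $\varepsilon$ is small enough [Hrubeš, 2020]. We show that $\varepsilon$ may have to be as small as $2^{-N^{\Omega(1)}}$ for circuits of size $N$. We are not aware of an earlier bound of this kind.

Closest to our proof are two works. Göös et al. [2022] showed that low-degree Sherali–Adams refutations of the Sink-of-DAG principle need exponential coefficients, and asked for communication analogues of their results. We use the same principle. Our Lemma 2 is a dual form of their bound, with a different, explicit proof that gives the rate needed for our results at constant depth. Kothari et al. [2017], building on Göös et al. [2016], lifted Sherali–Adams lower bounds to all LPs. Their theorem is stated for inverse-polynomial shifts. Our Lemma 3 follows their strategy and keeps the error exponentially small.

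### 1.2 Our Contribution

1. We construct an MVNN with $N$ neurons such that every formulation with at most $2^{N^{c}}$ inequalities awards full value for a total amount $2^{-N^{c}}$ of some indispensable set of items, where $c>0$ is a constant (Section 3). In this sense, exponential big-M constants cannot be formulated away.
2. We prove that every polynomial-size bidder-wise encoding has gap at least $m/\operatorname{polylog} m$ on networks of polylogarithmic size. The gap is $\Omega(m^{1-2\eta})$ at width $m^\eta$ and a sufficiently large constant depth (Section 4.1).
3. We determine the trade-off for AND/OR networks of depth $K$ and width $w$ that read at most $w$ items (Section 4.2). For $w\le m\le S\le 2^{w^\delta}$, with $w$ large and $\delta>0$ a small constant, the best gap with $S$ inequalities per bidder is
$$\min\{m,\ w^{\Theta(K\log w/\log S)}\},$$
up to factors $\operatorname{poly}(w)$ in the gap and $\operatorname{poly}(K,w)$ in the size.
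4. We show that the barrier does not reflect computational hardness. For arbitrary MVNNs with at most $w$ first-layer neurons, a greedy algorithm achieves ratio $\sqrt{(w+1)m}$. If each network reads at most $w$ items, ratio $w+1$ is achievable (Section 4.3).

## 2 Preliminaries

We first fix the auction model and then define the encodings to which our bounds apply. Logarithms are to base 2.

### 2.1 Formal Model for Winner Determination

There are $n$ bidders and a set $M=\{1,\dots,m\}$ of items. We identify bundles with their indicator vectors. For $x\in[0,1]^m$ and $C\subseteq M$, let $x(C)=\sum_{j\in C}x_j$.

An MVNN of *depth* $K$ is a function
$$\mathcal N(x)=W^{K+1}\varphi\big(W^K\cdots\varphi(W^1x+b^1)\cdots+b^K\big),$$
where $W^k\ge0$, $b^k\le0$, and $\varphi(y)=\min(1,\max(0,y))$. It is monotone and satisfies $\mathcal N(\emptyset)=0$. Its *width* is the size of its largest hidden layer. It *reads* item $j$ if column $j$ of $W^1$ is nonzero. Given MVNNs $\mathcal N_1,\dots,\mathcal N_n$, let $\mathrm{OPT}$ be the maximum of $\sum_i\mathcal N_i(a_i)$ over pairwise disjoint bundles $a_i$.

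For a nonempty set $A$ of Boolean inputs, $\varphi(\sum_{j\in A}y_j)$ is their OR, and $\varphi(\sum_{j\in A}y_j-|A|+1)$ is their AND. An *AND/OR network* is an MVNN of such neurons whose last hidden layer is a single neuron, with readout weight $\omega>0$. We write $\mathcal A(K,w)$ for the class of AND/OR networks that have depth at most $K$, have width at most $w$, and read at most $w$ items.

### 2.2 Bidder-Wise Encodings

**Definition 1 (Formulation).** A *formulation* of $\mathcal N$ is a set $Q\subseteq[0,1]^m\times\mathbb R$ that is the projection of a polyhedron and contains $(x,\mathcal N(x))$ for every bundle $x$. Its *size* is the number of inequalities describing the polyhedron. Auxiliary variables and equations are free, and coefficients may be arbitrary reals.

**Definition 2 (Encoding).** For a given $m$, a *bidder-wise encoding* of size $S$ assigns to each triple $(n,i,\mathcal N_i)$ a formulation $Q_i$ of $\mathcal N_i$ of size at most $S$. Its LP bound is
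$$\mathrm{LP}=\sup\Big\{\sum_i t_i:\ (x_i,t_i)\in Q_i\ \ \forall i,\quad \sum_i x_{ij}\le1\ \ \forall j\Big\}.$$
Its *(integrality) gap* on a class of networks is the supremum of $\mathrm{LP}/\mathrm{OPT}$ over all $n$ and all profiles from that class with $\mathrm{OPT}>0$.

Relaxing the MILP of Weissteiner et al. [2022, Theorem 2] gives an encoding of size $O(m+Kw)$. Definition 2 also covers ideal neuron formulations and cuts across the layers of one network. It even allows each network to be replaced by an equivalent one first.

**Fact 1.** Adding the valid inequality $t_i\le\mathcal N_i(M)\,x_i(M)$ to any encoding makes its gap at most $m$. Indeed, then $\mathrm{LP}\le m\max_i\mathcal N_i(M)\le m\cdot\mathrm{OPT}$.

**Remark 1 (Scope).** The formulation $Q_i$ may not depend on the other bidders' networks. Some restriction of this kind is necessary, since otherwise one could add the inequality $\sum_i t_i\le\mathrm{OPT}$.

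## 3 An MVNN Without a Strong Compact Formulation

Call $C\subseteq M$ *blocking* if $\mathcal N(M\setminus C)=0$. For a $0/1$-valued network, $t\le x(C)$ is then a valid inequality. We construct a network for which compact formulations cannot capture these inequalities even approximately.

Fix integers $L\ge D\ge6$ with $D$ even, and $1\le r\le D$. Choose a prime $p\in[L^4,2L^4]$, and set
$$T=rD,\qquad \nu=p-1,\qquad F=\mathbb F_p^{72},\qquad q=|F|=p^{72}.$$
We arrange *sites* in levels $U_0=\{u_0\}$ and $U_k=\{k\}\times\{1,\dots,\nu\}$ for $k\ge1$. Let $U=U_0\cup\dots\cup U_T$, so that $|U|\le L^2p\le p^2$. The elements of $F$ are called *channels*.

**Definition 3 (Relay Network).** There are three kinds of items:

- a *start item* $(u_0,a)$ for each $a\in F$;
- a *link item* $(u,a,v,b)$ for all $0\le k<T$, $u\in U_k$, $v\in U_{k+1}$ and $a,b\in F$;
- an *end item* $(u,a)$ for all $u\in U_T$ and $a\in F$.

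Let $d$ be their total number. Put $G(u,a)=x_{(u,a)}$ for $u\in U_T$. For $u\in U_k$ with $k<T$, put
$$G(u,a)=\bigwedge_{v\in U_{k+1}}\ \bigvee_{b\in F}\big(x_{(u,a,v,b)}\wedge G(v,b)\big).$$
The *relay network* is $\mathcal N^*(x)=\bigvee_{a\in F}\big(x_{(u_0,a)}\wedge G(u_0,a)\big)$.

Thus, a channel works if it is linked to a working channel at every site of the next level.

**Theorem 1 (Big-M Barrier).** *Let $\varepsilon=8L^{2-r}$. Every formulation of $\mathcal N^*$ of size at most $L^{2D}$ contains a point $(x,1)$ with $x(C)<\varepsilon$ for some blocking set $C$.*

By Lemma 1 below, $\mathcal N^*$ has $L^{O(1)}$ neurons. Taking $r=D=L$ large therefore gives our first contribution.

### 3.1 Theoretical Analysis

We read a vector $z\in\mathbb F_p^U=\{0,\dots,\nu\}^U$ as a system of pointers. A site $u\in U_k$ is *idle* if $z_u=0$. Otherwise it is *active* and points to $(k+1,z_u)$. A *defect* of $z$ is one of the following:

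- the root $u_0$, if it is idle;
- an active site outside $U_T$ that points to an idle site;
- an active site in $U_T$.

Let $f(z)$ count the defects. Following the pointers from the root always leads to one, so $1\le f(z)\le|U|$. This is the Sink-of-DAG principle. For $\alpha,\beta\in F^U$, define $z(\alpha,\beta)_u=\langle\alpha_u,\beta_u\rangle$.

**Lemma 1.** *We have $\mathcal N^*\in\mathcal A(3rD+2,L^{650})$ and $d\le L^{650}$. Moreover, there are bundles $X_\alpha$ of value $1$ and blocking sets $C_\beta$ such that $|X_\alpha\cap C_\beta|=f(z(\alpha,\beta))$ for all $\alpha,\beta\in F^U$.*

The proof is in Appendix A.1. Next, we show that defects can look very rare to an observer of only $D$ sites.

A *pseudo-distribution* $\mu$ consists of one probability distribution on $\mathbb F_p^I$ for each $I\subseteq U$ with $|I|\le D$, such that all marginals are consistent. Let $\Gamma$ be the set of $\gamma\in\mathbb F_p^U$ with support size $|\gamma|\le D$, and let $\chi_\gamma(z)=\exp(2\pi\mathrm i\sum_u\gamma_uz_u/p)$. The local expectations define a linear functional $\tilde{\mathbb E}$ on the span of $\{\chi_\gamma:\gamma\in\Gamma\}$. This span contains every function of at most $D$ sites, and hence $f$.

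**Lemma 2.** *There is a pseudo-distribution with $\tilde{\mathbb E}f\le4L^{2-r}=\varepsilon/2$.*

The proof is in Appendix A.2. We start from the local probabilities of a random system of disjoint paths, and evaluate these formulas as if the number of paths dropped to zero at some level. This produces negative terms. We cancel them by mixing in, with $1/L$ times the weight, a system whose paths vanish $D$ levels later.

Given this pseudo-distribution, define
$$\psi(z)=\sum_{\gamma\in\Gamma}\tilde{\mathbb E}[\chi_\gamma]\,\overline{\chi_\gamma(z)}.$$
The function $\psi$ is real because $\Gamma=-\Gamma$. By orthogonality, $\mathbb E_z[\psi(z)g(z)]=\tilde{\mathbb E}g$ for uniform $z$ and every $g$ in the span above.

**Lemma 3.** *For uniform $\alpha,\beta\in F^U$ and every rectangle $R=A\times A'\subseteq F^U\times F^U$,*
$$\mathbb E\big[\mathbf 1_R(\alpha,\beta)\,\psi(z(\alpha,\beta))\big]\ge-2p^{-D}.$$

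The proof is in Appendix A.3.

*Proof of Theorem 1.* Suppose that a formulation $Q$ of size $S$ satisfies $x(C_\beta)\ge\varepsilon$ for all $\beta$ and all $(x,1)\in Q$. Apply Farkas' lemma to the polyhedron of $Q$ with $t=1$. On this polyhedron, $x(C_\beta)-\varepsilon$ equals a nonnegative constant plus a nonnegative combination of the $S$ slacks. Evaluating at a fixed preimage of each $(X_\alpha,1)$ gives
$$f(z(\alpha,\beta))-\varepsilon=\sum_{s=0}^{S}a_s(\alpha)\,\lambda_s(\beta),\qquad a_s,\lambda_s\ge0.\tag{1}$$
In particular, $\max a_s\cdot\max\lambda_s\le|U|$ for each $s$. By integrating over the level sets of $a_s$ and $\lambda_s$, we can write each summand as a nonnegative combination of rectangle indicators with total weight at most $|U|$.

Let $A_0$ be the set of $\alpha$ with $\alpha_u\ne0$ for all $u$. Its probability is at least $1-|U|/q\ge1/2$. For fixed $\alpha\in A_0$ and uniform $\beta$, the vector $z(\alpha,\beta)$ is uniform.

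Multiply (1) by $\mathbf 1_{A_0}(\alpha)\psi(z(\alpha,\beta))$ and take expectations. By Lemma 2, the left side becomes $\Pr[A_0](\tilde{\mathbb E}f-\varepsilon)\le-\varepsilon/4$. By Lemma 3, the right side is at least $-2(S+1)|U|p^{-D}$. Hence
$$S+1\ \ge\ \frac{\varepsilon p^D}{8|U|}\ \ge\ L^{-r}p^{D-1}\ \ge\ L^{3D-4}\ >\ L^{2D}+1.\qquad\blacksquare$$

## 4 Integrality Gap of MVNN-based WDPs

We now turn from one network to auctions. Throughout, $\sigma=\log S/\log w$, so that $S=w^\sigma$.

### 4.1 Lower Bound

**Theorem 2 (Integrality Gap).** *There are absolute constants $\delta>0$ and $w_0$ with the following property. If $K\ge1$ and $w_0\le w\le m\le S\le2^{w^\delta}$, then every bidder-wise encoding of size $S$ has gap at least*
$$\frac{\min\{m,\ w^{\delta K/\sigma}\}}{4w^2}$$
*on $\mathcal A(K,w)$. This holds even if all readout weights are $1$.*

The proof is in Appendix B.1. All bidders use copies of the relay network. They share the items of one blocking set, and their other items are private. We choose the blocking set and the item labels at random, so that a single bidder's network does not reveal which items are contested.

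**Corollary 1.** *The following hold for all sufficiently large $m$.*

1. *Every bidder-wise encoding of size $m^{\log m}$ has gap at least $m/\operatorname{polylog} m$ on AND/OR networks that have $\operatorname{polylog} m$ neurons and read $\operatorname{polylog} m$ items.*
2. *For fixed $a\ge1$ and $0<\eta<1/2$, every bidder-wise encoding of size $m^a$ has gap $\Omega(m^{1-2\eta})$ on $\mathcal A(\lceil a/(\delta\eta^2)\rceil,\lceil m^\eta\rceil)$.*

*Proof.* For the first part, take $w=\lceil(\log m)^{2/\delta}\rceil$ and $K=\lceil\log^3m\rceil$. For the second, note that $\sigma\le a/\eta$. In both cases the hypotheses of Theorem 2 hold and $w^{\delta K/\sigma}\ge m$. ∎

### 4.2 A Matching Encoding

The dependence on $K/\sigma$ cannot be improved for this class of networks.

**Theorem 3 (Block Encoding).** *Let $2\le w\le m\le S$. The class $\mathcal A(K,w)$ has a bidder-wise encoding of size $O(Kw^3S)$ with gap at most*
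$$\min\{m,\ 2w^{1+K/\sigma}\}.$$
*Requiring only the allocation variables to be binary turns it into an exact MILP for the WDP.*

The proof is in Appendix B.2. We unfold each block of $\lceil\sigma\rceil$ layers into formulas and apply the known disjunctive formulation of a formula [Balas, 1998; Fiorini et al., 2021].

In particular, depth of order $\eta^{-2}$ is necessary in Corollary 1. For fixed $\eta\le1/4$ and $K\le1/(4\eta^2)$, Theorem 3 with $S=m$ gives polynomial size and gap $O(\sqrt m)$ on $\mathcal A(K,\lceil m^\eta\rceil)$.

### 4.3 Comparison with Greedy Allocation

Depth weakens compact bidder-wise encodings, but it does not affect the following guarantees.

**Proposition 1 (Greedy).** *Consider MVNNs of any depth, with arbitrary admissible parameters. With polynomially many forward passes and arithmetic operations, one can approximate $\mathrm{OPT}$ within a factor of*

1. *$w+1$, if each network reads at most $w$ items;*
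2. *$\sqrt{(w+1)m}$, if each first hidden layer has at most $w$ neurons.*

The proof is in Appendix B.3. Part 1 is the usual greedy bound for set packing. Part 2 extends the rule of Lehmann et al. [2002] for single-minded bidders. On the networks of Corollary 1(1), greedy allocation thus loses only a polylogarithmic factor, while the LP bound can be off by $m/\operatorname{polylog} m$.

## 5 Conclusion

We have shown that tight neuron bounds do not lead to strong relaxations of the MVNN-based WDP. In the worst case, compact bidder-wise encodings improve on one trivial inequality by at most a polylogarithmic factor.

Our results concern LP bounds and do not bound the running time of solvers. We have not optimized constants (the proof uses $\delta=10^{-7}$), so the results do not conflict with the good running times reported for small networks. They suggest that solvers for deep MVNNs should generate cuts for the instance at hand, such as $t_i\le x_i(C)$ for contested blocking sets. Two questions remain open: whether the barrier extends to semidefinite relaxations, and whether Theorem 3 extends to MVNNs with arbitrary weights.

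# Appendix

## A Details on the Relay Network

### A.1 Proof of Lemma 1

**Architecture.** The number of items is
$$d=q+\nu q^2+(T-1)\nu^2q^2+\nu q\le T\nu^2q^2\le L^2p^{146}.$$
Each step of the recursion for $G$ takes three layers, and the output takes two more. Each layer has at most $d$ gates. To keep the items available, we add $d$ one-input OR neurons to every hidden layer except the last. The depth is $3T+2$, and the width is at most $2d\le2^{147}L^{586}\le L^{650}$.

**Bundles.** Let $X_\alpha$ consist of $(u_0,\alpha_{u_0})$, all link items $(u,\alpha_u,v,\alpha_v)$, and all end items $(u,\alpha_u)$. Downward induction on the level gives $G(u,\alpha_u)=1$ for every $u$. Hence $\mathcal N^*(X_\alpha)=1$.

**Blocking sets.** Let $C_\beta$ consist of

- the start items $(u_0,a)$ with $\langle a,\beta_{u_0}\rangle=0$;
- the link items $(u,a,v,b)$ with $u\in U_k$, $v=(k+1,\langle a,\beta_u\rangle)$ and $\langle b,\beta_v\rangle=0$;
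- the end items $(u,a)$ with $\langle a,\beta_u\rangle\ne0$.

The items of $X_\alpha\cap C_\beta$ correspond bijectively to the defects of $z(\alpha,\beta)$.

We claim that, on the complement of $C_\beta$, we have $G(u,a)=0$ whenever $\langle a,\beta_u\rangle\ne0$. For $u\in U_T$, the end item is missing. For $u\in U_k$ with $k<T$, let $v=(k+1,\langle a,\beta_u\rangle)$ and consider any channel $b$. If $\langle b,\beta_v\rangle=0$, the link item is missing. Otherwise $G(v,b)=0$ by induction. So the OR belonging to $v$ vanishes, which proves the claim.

Consequently, for every $a$, either the start item is missing or $G(u_0,a)=0$. Hence $C_\beta$ is blocking. ∎

### A.2 Proof of Lemma 2

The idea of evaluating probability formulas at impossible parameter values goes back at least to Grigoriev [2001].

Let $B=4L^2$ and $(y)_s=y(y-1)\cdots(y-s+1)$. For real $b$ and integers $h,s,o\ge0$ with $h+s+o\le D$, define
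$$g_b(h,s,o)=\frac{(b-h)_s\,(\nu-b)_o}{(\nu)_{h+s+o}}.$$
For $h+s+o<D$, we have
$$g_b(h,s,o)=g_b(h,s+1,o)+g_b(h,s,o+1),\tag{2}$$
$$g_b(h,s,o)=s\,g_b(h+1,s-1,o)+(\nu-h-s-o)\,g_b(h+1,s,o),\tag{3}$$
where the first term on the right of (3) is omitted if $s=0$. Identity (2) follows from $(b-h-s)+(\nu-b-o)=\nu-h-s-o$. Identity (3) follows from $(y)_s=s(y-1)_{s-1}+(y-1)_s$.

Let $\xi$ assign values to at most $D$ sites of $U$. Call $\xi$ *legal* if it does not make the root idle, its pointers have distinct targets, and none of them targets a site that $\xi$ makes idle. For legal $\xi$ and $1\le k\le T+1$, let

- $h_k$ be the number of pointers of $\xi$ into $U_k$;
- $s_k$ be the number of sites of $U_k$ that $\xi$ makes active but does not target;
- $o_k$ be the number of sites of $U_k$ that $\xi$ makes idle.

The sum $h_k+s_k+o_k$ is at most the number of assigned sites. For $0\le j\le r$, put
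$$\mu_j(\xi)=\prod_{1\le k\le jD}g_B(h_k,s_k,o_k)\prod_{jD<k\le T+1}g_0(h_k,s_k,o_k)$$
if $\xi$ is legal, and $\mu_j(\xi)=0$ otherwise. We show that
$$\mu=\frac{\sum_{j=0}^rL^{-j}\mu_j}{\sum_{j=0}^rL^{-j}}$$
has the required properties.

**1. Consistency.** Clearly $\mu_j(\emptyset)=1$. Let $\xi$ assign fewer than $D$ sites, and let $u\in U_k$ be unassigned. We check that summing $\mu_j$ over all values of $z_u$ gives $\mu_j(\xi)$. If $\xi$ is illegal, so are its extensions, and both sides vanish.

Let $\xi$ be legal. A new pointer from $u$ may legally target one of the $s_{k+1}$ active untargeted sites, or one of the $\nu-h_{k+1}-s_{k+1}-o_{k+1}$ untouched sites of $U_{k+1}$. By (3), summing over these targets leaves the factor of level $k+1$ unchanged.

If $u$ is the root or is already targeted, then it cannot be idle, and making it active changes no other factor. Otherwise, making $u$ active increases $s_k$ by one, and making it idle increases $o_k$ by one. Identity (2) then completes the check.

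**2. Nonnegativity.** Fix a legal $\xi$. All factors $g_B(h,s,o)$ and $g_0(h,0,o)$ are positive. Suppose that $\mu_j(\xi)<0$. Then some $s_k$ is positive, and the largest such level $k^*$ satisfies $jD<k^*\le T$.

We claim that $k^*\le(j+1)D$. Otherwise, one of the $D$ levels $jD+1,\dots,(j+1)D$ has no assigned site, since $\xi$ also assigns a site in level $k^*$. Let $k$ be the first later level with an active site. Then $h_k=0$ and $s_k>0$, so $g_0(h_k,s_k,o_k)=0$. This contradicts $\mu_j(\xi)<0$.

Thus $jD<k^*\le(j+1)D$. It follows that at most one index $j$ gives a negative term, that $j<r$, and that $\mu_{j+1}(\xi)>0$. Moreover,
$$\frac{|\mu_j(\xi)|}{\mu_{j+1}(\xi)}=\prod_{jD<k\le(j+1)D}\frac{|(-h_k)_{s_k}|}{(B-h_k)_{s_k}}\cdot\frac{(\nu)_{o_k}}{(\nu-B)_{o_k}}\le\frac{D}{B-D}\Big(1+\frac{B}{\nu-B-D}\Big)^{D}.$$
Here we used that, over these levels, the $s_k$ sum to at least $1$ and the $o_k$ sum to at most $D$.

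Since $L\ge6$, we have $\nu-B-D\ge L^4-1-4L^2-L\ge4L^3\ge DB$. The ratio is therefore at most $e/(3L)<1/L$. Hence $L^{-j}\mu_j(\xi)+L^{-j-1}\mu_{j+1}(\xi)\ge0$, and so $\mu(\xi)\ge0$.

**3. Defects.** Defects of the first two kinds are illegal and have probability zero. Under $\mu_j$, the weight of a given site of $U_T$ being active is $B/\nu$ for $j=r$, and $0$ for $j<r$. Hence $\tilde{\mathbb E}f\le BL^{-r}=4L^{2-r}$. ∎

### A.3 Proof of Lemma 3

Since $|U|p\le p^3$, at most $p^{3j}$ vectors $\gamma$ have $|\gamma|=j$, and $|\Gamma|\le(1+|U|\nu)^D\le p^{3D}$. As $|\tilde{\mathbb E}\chi_\gamma|\le1$, we get $|\psi|\le p^{3D}$.

**1. Decomposition.** A *cell* is a pair $(R,I)$, where $R$ is a nonempty rectangle on which $\alpha_I$ and $\beta_I$ are constant. It is *dense* if, for every nonempty $J\subseteq U\setminus I$, each value of $\alpha_J$ and each value of $\beta_J$ has probability at most $q^{-3|J|/4}$ conditional on $R$. Give each cell the potential
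$$\Phi(R,I)=\sqrt{\Pr[R]}\,(p^8/q)^{|I|}.$$
Start with the given rectangle, which we may assume nonempty, and $I=\emptyset$. Its potential is at most $1$.

Suppose that a cell is not dense. By symmetry, assume that $\alpha_J=a$ has conditional probability $\theta>q^{-3|J|/4}$. Split the cell into the part $\{\alpha_J\ne a\}$, with set $I$, and the parts $\{\alpha_J=a,\ \beta_J=b\}$ for $b\in F^J$, with set $I\cup J$. Discard empty parts. By Cauchy–Schwarz, the total potential of the parts is at most the old potential times
$$\sqrt{1-\theta}+\sqrt\theta\,q^{|J|/2}(p^8/q)^{|J|}\le1-\frac\theta2+\theta\big(p^8q^{-1/8}\big)^{|J|}\le1.$$
Here we used $\sqrt\theta\le\theta q^{3|J|/8}$ and $q^{1/8}=p^9$.

Each new cell has fewer points or a larger set $I$. The process therefore ends with a partition into dense cells. Every cell satisfies $\Pr[R]\le q^{-2|I|}$, and hence $\Pr[R]\,p^{8|I|}\le\Phi(R,I)$. So the cells with $|I|>D/2$ have total probability at most $p^{-4D}$. Together, they contribute at least $-p^{-D}$ to the expectation.

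**2. Dense cells.** Fix a dense cell with $|I|\le D/2$. On this cell, $z_I$ equals a constant $\zeta$. For $\gamma$ with support $J\subseteq U\setminus I$, let $c_\gamma=\mathbb E[\overline{\chi_\gamma(z)}\mid R]$.

Viewed as a matrix indexed by $(\alpha_J,\beta_J)$, the function $\overline{\chi_\gamma(z)}$ has orthogonal rows and operator norm $q^{|J|/2}$. Conditional on $R$, the variables $\alpha_J$ and $\beta_J$ are independent. By density, their probability vectors have Euclidean norm at most $q^{-3|J|/8}$. Thus
$$|c_\gamma|\le q^{-|J|/4}=p^{-18|\gamma|}.\tag{4}$$

Write each $\gamma\in\Gamma$ as $\gamma'+\gamma''$, with $\gamma'$ supported in $I$ and $\gamma''$ supported outside $I$. Then
$$\mathbb E[\psi(z)\mid R]=\sum_{\gamma\in\Gamma}\tilde{\mathbb E}[\chi_\gamma]\,\overline{\chi_{\gamma'}(\zeta)}\,c_{\gamma''}.$$
By (4), the terms with $|\gamma''|>D/2$ have total absolute value at most $p^{3D-9D}=p^{-6D}$.

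Among the remaining terms, every $\gamma'$ occurs with every $\gamma''$, because $|I|\le D/2$. Summing over $\gamma'$ first, these terms add up to
$$p^{|I|}\sum_{|\gamma''|\le D/2}c_{\gamma''}\,\tilde{\mathbb E}\big[\mathbf 1[z_I=\zeta]\,\chi_{\gamma''}\big].$$
Each expectation here involves at most $D$ sites, so it is taken under a true distribution. Its absolute value is therefore at most $\mu(\zeta)$, and it equals $\mu(\zeta)$ for $\gamma''=0$. By (4), the real part of the displayed sum is at least
$$p^{|I|}\mu(\zeta)\Big(1-\sum_{j\ge1}p^{3j-18j}\Big)\ge0.$$
Hence $\mathbb E[\psi(z)\mid R]\ge-p^{-6D}$. Summing over all cells gives the bound $-p^{-D}-p^{-6D}\ge-2p^{-D}$. ∎

## B Details on the Integrality Gap

### B.1 Proof of Theorem 2

**1. Parameters.** Let $\delta=10^{-7}$ and $L=\lfloor w^{1/650}\rfloor$. Let $D$ be the least even integer with $D\ge1300\sigma+4$. If $w_0$ is large enough, then $L\ge w^{1/1300}$ and
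$$6\le D\le1306\sigma\le1306w^\delta\le L.$$
Also $L^{D-4}\ge w^\sigma=S$. Set
$$r=\min\Big\{D,\Big\lfloor\frac{K-2}{3D}\Big\rfloor\Big\},\qquad\varepsilon=8L^{2-r},\qquad y=\frac{\min\{m,w^{\delta K/\sigma}\}}{w}.$$

We claim that $1/\varepsilon\ge y$. If $r=D$, then $1/\varepsilon\ge L^{D-4}\ge S\ge m$. Otherwise $r\ge K/(3D)-2$, and so
$$1/\varepsilon\ge\frac{L^{K/(3D)}}{8L^4}\ge\frac{w^{\delta K/\sigma}}{w}.$$

We must show that the gap is at least $y/(4w)$. Every gap is at least $1$, so we may assume $y\ge1$. This forces $r\ge3$. By Lemma 1, the relay network with parameters $L,D,r$ lies in $\mathcal A(K,w)$ and has $d\le w$ items, which we denote by $[d]$. Let $n=\lfloor y\rfloor$. Then
$$n\ge y/2,\qquad nd\le m,\qquad n\varepsilon\le1,\qquad dS\le S^2\le L^{2D}.$$

**2. A hard family of blocking sets.** Say that a formulation of $\mathcal N^*$ *misses* a blocking set $C$ if it contains a point $(x,1)$ with $x(C)<\varepsilon$. We claim that there is a nonempty family $\mathcal C$ of blocking sets such that every formulation of size at most $S$ misses at least half of $\mathcal C$.

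Suppose not. Start with the family of all blocking sets, which has at most $2^d$ members. Repeatedly choose a formulation of size at most $S$ that misses fewer than half of the current family, and keep only the missed sets. After at most $d$ steps the family is empty. The intersection of the chosen formulations is then a formulation of size at most $dS\le L^{2D}$ that misses no blocking set. This contradicts Theorem 1.

**3. The auction.** Draw $C\in\mathcal C$ uniformly. Then draw a uniformly random injection of the disjoint union $C\sqcup\big([n]\times([d]\setminus C)\big)$ into $M$. This yields injections $\iota_1,\dots,\iota_n:[d]\to M$ that agree on $C$ and otherwise have disjoint images. Bidder $i$ uses $\mathcal N^*$ with its items labeled by $\iota_i$.

Conditional on $C$, each $\iota_i$ is a uniform injection. Thus $\iota_i$ is independent of $C$. The formulation $Q_i$ is determined by $\iota_i$. Setting the coordinates outside $\iota_i([d])$ to zero and undoing the labeling therefore gives a formulation of $\mathcal N^*$, of size at most $S$, that is independent of $C$. It misses $C$ with probability at least $1/2$.

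Fix an outcome in which this happens for at least $n/2$ bidders. Give each of them her witnessing point, and give every other bidder $(0,0)$. Each shared item is used at most $n\varepsilon\le1$ times in total. Each other item is used by at most one bidder. Hence $\mathrm{LP}\ge n/2$.

In an integral allocation, every bidder with value $1$ must own a shared item. Hence $1\le\mathrm{OPT}\le|C|\le w$, and the gap is at least $n/(2w)\ge y/(4w)$. ∎

### B.2 Proof of Theorem 3

**1. Formulas.** For an AND/OR formula $H$ in at most $w$ variables, define a cone $P_H$ of nonnegative pairs $(y,\tau)$ recursively:

- for a leaf $y_j$, take $\{(y,\tau)\ge0:\tau\le y_j\}$;
- for an AND, take the intersection of the children's cones;
- for an OR, take their Minkowski sum.

With auxiliary variables, this needs at most $w+2$ inequalities per leaf. Induction on $H$ gives two properties:

(a) $(y,0)\in P_H$ for all $y\ge0$, and $(y,1)\in P_H$ for all Boolean $y$ with $H(y)=1$.

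(b) If $H$ vanishes when the variables in $Z$ are $0$ and all others are $1$, then $\tau\le y(Z)$ on $P_H$.

For (a) at an OR, use $(y,1)$ for one satisfied child and $(0,0)$ for the others. For (b), use one vanishing child at an AND, and add the inequalities of all children at an OR.

**2. The encoding.** Cut the layers into at most $\lceil K/\Delta\rceil$ consecutive blocks of at most $\Delta=\lceil\sigma\rceil$ layers. Introduce a variable for each neuron in the last layer of each block. Such a neuron is a formula $H$ with at most $w^\Delta\le wS$ leaves. Its inputs are the neurons in the last layer of the preceding block or, for the first block, the items read. Require the input variables and the neuron's variable to lie in $P_H$.

Let $\tau$ be the variable of the last neuron. Add $t=\omega\tau$, $\tau\le1$, $0\le x\le1$, and the inequality of Fact 1. By (a), this is a formulation. Its size is $O(Kw^3S)$.

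Let $C$ be blocking. Let $Z_0$ be the set of items of $C$ that are read. For $k\ge1$, let $Z_k$ be the set of neurons at the end of block $k$ that vanish on $M\setminus C$. By (b), each variable in $Z_k$ is at most the sum of the variables in $Z_{k-1}$. Since $|Z_k|\le w$ and the last block ends in one neuron,
$$t\le\omega\rho\,x(C),\qquad\text{where }\rho=w^{K/\sigma}\ge w^{\lceil K/\Delta\rceil-1}.\tag{5}$$
For a bundle $x$ of value $0$, inequality (5) with $C=M\setminus x$ gives $t\le0$. Together with $t\le\omega$, this shows that the MILP is exact.

**3. The gap.** Process the bidders in order of nonincreasing $\omega_i$. Give bidder $i$ all unassigned items that she reads if this has positive value for her, and give her nothing otherwise. Let $V$ be the resulting welfare. Price each assigned item at its owner's $\omega_i$, and each unassigned item at $0$. These prices $\pi_j$ sum to at most $wV$.

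Consider any feasible LP solution. A winner has $t_i\le\omega_i$. For a loser $i$, the items assigned before her turn form a blocking set, and each has price at least $\omega_i$. By (5), $t_i\le\rho\sum_j\pi_jx_{ij}$. Summing over bidders gives
$$\mathrm{LP}\le V+\rho wV\le2w^{1+K/\sigma}\,\mathrm{OPT}.$$
The bound $m$ follows from Fact 1. ∎

### B.3 Proof of Proposition 1

Both algorithms serve one new bidder per round from the set $R$ of unassigned items, until all bidders are served. Let $(O_i)$ be an optimal allocation. Charge each bidder with $O_i\ne\emptyset$ to the first round in which she is served or an item of $O_i$ is assigned. At the start of that round, she is unserved and $O_i\subseteq R$. A round that assigns $\ell$ items is charged by at most $\ell+1$ bidders.

**Part 1.** Serve the unserved bidder who maximizes $\mathcal N_i(R)$, and give her the items of $R$ that she reads. Let $g$ be the value gained. At most $w+1$ bidders are charged to this round, and each has $\mathcal N_i(O_i)\le\mathcal N_i(R)\le g$. Summing over rounds proves the claim.

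**Part 2.** For an unserved bidder $i$ and $1\le k\le m$, let each first-layer neuron of $\mathcal N_i$ select the $\min(k,|R|)$ items of $R$ with the largest weights. Let $Y_{i,k}$ be the union of these selections, so that $|Y_{i,k}|\le wk$.

If $X\subseteq R$ and $|X|\le k$, then every first-layer neuron is at least as large on $Y_{i,k}$ as on $X$. The later layers are monotone, so $\mathcal N_i(Y_{i,k})\ge\mathcal N_i(X)$.

Choose the pair $(i,k)$ that maximizes $\mathcal N_i(Y_{i,k})/\sqrt k$, assign $Y_{i,k}$ to bidder $i$, and let $g$ be the value gained. Each bidder $i'$ charged to this round satisfies
$$\mathcal N_{i'}(O_{i'})\le\mathcal N_{i'}(Y_{i',|O_{i'}|})\le g\sqrt{|O_{i'}|/k}.$$
There are at most $wk+1$ such bidders, and their optimal bundles are disjoint. By Cauchy–Schwarz, their total value is at most
$$g\sqrt{(wk+1)m/k}\le g\sqrt{(w+1)m}.$$
Summing over rounds completes the proof. ∎
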